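\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm, algorithmic}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\bA{\mathbb{A}}
\def\bX{\mathbb{X}}
\def\bZ{\mathbb{Z}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\lu}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\Climb}{\mathsf{Climb}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Balance}{\mathsf{Balance}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Risk Averse Dynamic Programming from Monotonicity Alone: A Subexponential Algorithm for Tarski Fixed Points}
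\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest methods for the Bellman equation of a risk averse Markov decision process need the Bellman operator to be nonexpansive in the maximum norm. This property comes from translation equivariance and linear discounting, and more general recursive risk preferences do not have it. Monotonicity survives, and solving the equation becomes Tarski's problem: find a fixed point of a monotone map on an $n$-dimensional grid with $2^L$ points per side. Earlier algorithms use a number of evaluations that is exponential in $n$ or in $L$. We give a deterministic algorithm whose number of evaluations and running time are both $2^{(nL)^{o(1)}}$. More precisely, for every fixed $d$ they are $2^{O(L^{1/d}\log^d(2nL))}$. It follows that any bounded monotone Bellman equation on $n$ states, with or without randomized actions, can be solved to $L$ bits of residual accuracy with this many Bellman updates. The updates may be inexact, and their errors do not accumulate. The same bound holds for pure equilibria of supermodular games. It also shows that Tarski's problem is not complete for the class CLS under black-box reductions.
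\end{abstract}

\section{Introduction}
A risk averse Markov decision process (MDP) is usually evaluated by nesting one-step risk mappings, which leads to a Bellman equation $v=Sv$ \cite{Rus10}. Cheng and Jaimungal \cite{CJ22} let the risk mapping act also on the randomness of the action. Cheng, Jaimungal and Martin \cite{CJM23} then showed how to carry out a Bellman update in that model from data, by fitting auxiliary functions that they call $g$-values. Their outer loop is value iteration, and their guarantee rests on $S$ being a contraction in the maximum norm. This paper asks how many Bellman updates are needed, and which properties of the risk mapping keep that number small.

For contractions the picture has changed quickly. Chen, Li and Yannakakis \cite{CLY24} proved that polynomially many evaluations suffice, counted in the dimension and the number of bits of accuracy. Feodorov and Haslebacher \cite{FH26} obtained subexponential running time. OpenAI gave quasipolynomial algorithms for mean-payoff games \cite{OAIa} and for monotone discounted operators \cite{OAIb}, and Soleymani and Farina \cite{SF26} gave one for all maximum-norm contractions. Fearnley \cite{Fea26} explains how OpenAI's work on linear programming \cite{OAIc} yields polynomial time. These results cover the operator of \cite{CJM23}.

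They do not cover general recursive preferences. If the risk mapping is not translation equivariant, or if present and future costs are combined nonlinearly, then $S$ can expand distances; see \cite{Ber77,EZ89,MM19} for dynamic programming and recursive utility of this kind. Sometimes a change of variables repairs this. In general only monotonicity is left. A solution then exists by Tarski's theorem \cite{Tar55}, and after discretization we must find a fixed point of a monotone map on $\{0,\dots,2^L-1\}^n$.

The complexity of this problem is a well-known open question \cite{EPRY20}. Value iteration uses at most $n2^L$ evaluations, and nested binary search uses $O(L^n)$ \cite{DQY11}. For fixed $n$, the exponent of $L$ has been lowered to about $2n/3$ \cite{FPS22}, to about $n/2$ \cite{CL22}, and to about $n/3$ \cite{CLY26}. The known lower bounds are $\Omega(L^2)$ \cite{EPRY20} and $\Omega(nL^2/\log n)$ \cite{BPR25}. When $L=n$, all of these upper bounds are exponential in $n$. To our knowledge no subexponential bound was known, even with unlimited computation between evaluations.

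We prove in Theorem \ref{thm:main} that $2^{(nL)^{o(1)}}$ evaluations and operations suffice. When $L=n$, this is $2^{n^{o(1)}}$. Theorem \ref{thm:bellman} transfers the bound to risk averse Bellman equations. It assumes only boundedness and monotonicity, and it allows the inexact updates that arise from fitted $g$-values.

Several ingredients have precedents. A recursive procedure that must be correct only for hidden objects within a size budget is the device of Parys \cite{Par19}. We take from \cite{OAIa,OAIb} the idea that, when a low-budget call fails, many coordinates of the hidden object lie near the point being examined. Those papers go on to translate the hidden object along the all-ones vector, which is impossible for a general monotone map. Our hidden object is instead a monotone path, its size counts digits as well as coordinates, and we convert a failure into a verified subsolution. Keeping recursive answers consistent with earlier ones is a technique from the decomposition theorems of \cite{FPS22,CL22}. Monotone completions of a partly known map are central to \cite{CLY23}.

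\section{Preliminaries}
Vectors are compared coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A map $F$ is \emph{monotone} if $x\le y$ implies $F(x)\le F(y)$. Logarithms are to base 2.

\subsection{Markov decision process}
The state space is $\bX=\{1,\dots,n\}$ and the action space $\bA$ is finite. Action $k$ moves state $i$ to state $j$ with probability $T^k_{ij}$, at a cost $C(i,k,j)\in[0,c_{\max}]$. A randomized action is a probability vector $\lambda\in\cP(\bA)$.

\subsection{Risk averse dynamic programming}
Fix $v_{\max}>0$. Let $\varrho_i(\lambda,v)\in[0,v_{\max}]$ be the risk of using $\lambda$ in state $i$ when the continuation values are $v\in[0,v_{\max}]^n$. We want to solve $v=Sv$, where
\begin{equation}\label{eq:S}
Sv(i):=\inf_{\lambda\in\cP(\bA)}\varrho_i(\lambda,v).
\end{equation}

Our main example is of Kusuoka type \cite{Kus01}. Let $U(c,y)\in[0,v_{\max}]$ be nondecreasing in $y$, and let $\cM$ be a nonempty set of probability measures on $(0,1]$. Put
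\begin{equation}\label{eq:g}
g_v(i,k,q):=\sum_{j\in\bX}T^k_{ij}\big(U(C(i,k,j),v(j))-q\big)_+
\end{equation}
and
\begin{multline}\label{eq:rho}
\varrho_i(\lambda,v):=\sup_{\mu\in\cM}\int_{(0,1]}\inf_{q\in[0,v_{\max}]}\Big\{q\\
+\xi^{-1}\sum_{k\in\bA}\lambda_k\,g_v(i,k,q)\Big\}\,\mu(\mathrm{d}\xi).
\end{multline}
The choice $U(c,y)=c+\gamma y$ with $\gamma\in(0,1)$ and $v_{\max}=c_{\max}/(1-\gamma)$ gives the operator of \cite{CJM23}. Now suppose that $U$ has slope above one on part of its range, as it may when future liabilities beyond a limit carry a surcharge. Then $S$ is still monotone, but it need not be nonexpansive.

\subsection{Tarski's problem}
For $a\le b$ in $\bZ^n$, the \emph{box} $[a,b]$ is the set of integer points between $a$ and $b$. Its \emph{sides} are the integer intervals $[a_j,b_j]$. In Tarski's problem we may evaluate a monotone map $F$ of a box into itself, and we must find some $x$ with $F(x)=x$.

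\section{Budgeted climbing for monotone equations}
We first introduce the notions that drive the recursion. We then state the results and describe the algorithm.

\subsection{Reachable points and their weight}
Let $F$ be a monotone $\bZ^n$-valued map whose domain contains the box $[\lu,\uu]$. A point $w\in[\lu,\uu]$ is a \emph{subsolution in $[\lu,\uu]$} if
\begin{equation}\label{eq:sub}
F_j(w)\ge w_j\quad\text{for every $j$ with } w_j>\lu_j.
\end{equation}
A \emph{path} is a finite sequence of points in which each step increases one coordinate by one. A step from $y$ may increase coordinate $i$ only if $F_i(y)>y_i$. A point $x$ is \emph{reachable from $\lu$} if some path starts at $\lu$ and ends at $x$.

Fix a base $R\ge2$. The \emph{level} $\lev I$ of a nonempty integer interval $I$ is the least integer $\ell\ge0$ with $|I|\le R^\ell$. The \emph{weight} of $x\in[\lu,\uu]$ is
\begin{equation}\label{eq:wt}
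\wt(x;\lu,\uu):=\sum_{j:\,x_j>\lu_j}\lev[\lu_j,\uu_j].
\end{equation}
It counts the base-$R$ digits of those coordinates that have left the lower corner.

Our central procedure $\Climb(\lu,\uu,\Phi)$ receives a real budget $\Phi\ge0$ and returns a point $w$ with two properties.
\begin{itemize}
\item[(S)] $w$ is a subsolution in $[\lu,\uu]$.
\item[(D)] $w\ge x$ for every $x\in[\lu,\uu]$ that is reachable from $\lu$ and satisfies $\wt(x;\lu,\uu)\le\Phi$.
\end{itemize}
The point $w$ itself need not be reachable, so the procedure is free to jump ahead.

The idea is as follows. Cut the upper half of the box into cells. Solve a coarse Tarski problem on the cells, using half the budget to predict the motion inside each cell. This gives one cell $z$ at which the predicted motion stops. If a path of weight at most $\Phi$ nevertheless goes past $z$, then half the budget was too little. Many coordinates of that path must therefore lie inside the cell at the same time. Confining those coordinates to the cell removes one digit from each of them. At most $n$ calls with a slightly smaller budget then produce a subsolution that halves a side of the box. So the calls with nearly full budget are few, and all the other calls have half the budget.

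\subsection{Theoretical foundation}
The following is the main theorem. Appendix \ref{app:main} contains the proof.

\begin{theorem}\label{thm:main}
Let $n,L,d$ be positive integers, and put
\[
\Lambda:=d+\log(4nL),\qquad Q:=2^{10\,d\,L^{1/d}\Lambda^{d}}.
\]
There is a deterministic algorithm with the following guarantee. Given a monotone map $F$ of a box in $\bZ^n$ into itself, where each side has at most $2^L$ points, it finds a fixed point of $F$. It uses at most $Q$ evaluations of $F$ and $Q^{O(1)}$ further bit operations, with an absolute constant in the exponent.

In particular, with $D:=nL$ and a suitable $d$,
\[
\log Q\le 2^{O(\sqrt{\log D\,\log\log D})}=D^{o(1)}\quad\text{as }D\to\infty.
\]
\end{theorem}

For the Bellman equation we impose the following.

\begin{assumption}\label{assump}
Let $\eta\ge0$.
\begin{itemize}
\item[(i)] Each function $v\mapsto\varrho_i(\lambda,v)$ is nondecreasing and takes values in $[0,v_{\max}]$.
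\item[(ii)] For any $v\in[0,v_{\max}]^n$, one \emph{Bellman update} returns a vector within $\eta$ of $Sv$ in the maximum norm.
\end{itemize}
\end{assumption}

Translation equivariance, convexity, positive homogeneity and continuity are not required. The errors in (ii) are arbitrary, so the computed updates need not be monotone. To see how (ii) arises, consider \eqref{eq:rho} with every $\mu\in\cM$ supported in $[\xi_{\min},1]$, where $\xi_{\min}>0$. Suppose that \eqref{eq:g} is fitted with uniform error $\varepsilon_g$, and that the resulting optimization problem is solved with error $\varepsilon_v$. Then (ii) holds with $\eta=\varepsilon_g/\xi_{\min}+\varepsilon_v$.

\begin{theorem}\label{thm:bellman}
Let Assumption \ref{assump} hold, let $\varepsilon>0$, and put $L:=\lceil\log(\lceil v_{\max}/\varepsilon\rceil+1)\rceil$. For any $d\ge1$, with $Q$ as in Theorem \ref{thm:main}, at most $Q$ Bellman updates and $Q^{O(1)}$ further operations produce $\hat v\in[0,v_{\max}]^n$ such that
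\[
\|S\hat v-\hat v\|_\infty\le\varepsilon+\eta.
\]
\end{theorem}

The proof is in Appendix \ref{app:bellman}. Under Assumption \ref{assump}, value iteration can need a number of updates proportional to $v_{\max}/\varepsilon$, even for one state and $\eta=0$. For $d=2$, Theorem \ref{thm:bellman} already gives $2^{O(\sqrt L\log^2(2nL))}$.

\subsection{Implementation}\label{sec:impl}
Put $K:=\max\{2,\lceil L^{1/d}\rceil\}$. We define solvers $\Solve_1,\dots,\Solve_d$, where $\Solve_e$ handles boxes with at most $2^{K^e}$ points per side. Each solver evaluates its map at the point it returns. The algorithm of Theorem \ref{thm:main} is $\Solve_d$.

The solver $\Solve_1$ iterates $x\leftarrow F(x)$ from the lower corner until $F(x)=x$. Given $\Solve_e$, we build $\Solve_{e+1}$ in three stages.

\emph{Balancing an arbitrary map.}
Let $H$ be any map, monotone or not, of a box $Z$ into itself. Assume that $Z$ has at most $2^{K^e}$ points per side. The procedure $\Balance_e(H)$ runs $\Solve_e$ on $Z$ and answers its queries from a table $G$. A repeated query receives the stored answer. At a new query $z$, the procedure evaluates $H(z)$ and stores
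\begin{equation}\label{eq:table}
G(z):=\Big(H(z)\vee\bigvee_{z'\le z}G(z')\Big)\wedge\bigwedge_{z'\ge z}G(z').
\end{equation}
Here $z'$ ranges over earlier queries, and empty terms are omitted. The procedure returns the output of $\Solve_e$.

\emph{Climbing.}
Let $R:=2^{K^e}$, and consider boxes whose sides have level at most $K$. The procedure $\Climb$ keeps a shrinking box $[a,b]$. In each round, it sets $m_j:=\lfloor(a_j+b_j)/2\rfloor$ and cuts $[m_j,b_j]$ into consecutive blocks $I_{j,0},\dots,I_{j,r_j}$. The first block is $I_{j,0}:=\{m_j\}$. If $a_j=b_j$, there is no other block. Otherwise let $\ell_j:=\lev[a_j,b_j]\ge1$, and cut $[m_j+1,b_j]$ into blocks of $R^{\ell_j-1}$ points, the last of which may be shorter. Since $[m_j+1,b_j]$ has at most $R^{\ell_j}/2$ points, we have in this case
\begin{equation}\label{eq:blocks}
r_j+1\le R,\qquad \lev I_{j,t}\le\lev[a_j,b_j]-1.
\end{equation}

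Let $Z:=\prod_j[0,r_j]$. The \emph{cell} of $z\in Z$ is the box
\[
[\lc(z),\uc(z)]:=\prod_j I_{j,z_j}.
\]
Both corners are monotone in $z$. The coarse map $H:Z\to Z$ is evaluated at $z$ by computing
\begin{equation}\label{eq:cheap}
w(z):=\Climb\big(\lc(z),\uc(z),\Phi/2\big)
\end{equation}
and then $F(w(z))$. We let $H_j(z)$ be the index of the block that contains the point of $[m_j,b_j]$ nearest to $F_j(w(z))$. Thus, for $1\le t\le r_j$,
\begin{equation}\label{eq:H}
H_j(z)\ge t\iff F_j(w(z))\ge\min I_{j,t}.
\end{equation}
For a selected $z$ and a set $J$ of coordinates, we write
\begin{equation}\label{eq:uJ}
u^J_j:=\begin{cases}\lc_j(z),&j\in J,\\ a_j,&j\notin J.\end{cases}
\end{equation}
In the box $[u^J,\uc(z)]$, the coordinates in $J$ are confined to the cell. Algorithm \ref{alg:climb} gives the procedure. A \emph{round} is one pass through its while loop.

\begin{algorithm}[t]
\caption{$\Climb(\lu,\uu,\Phi)$}\label{alg:climb}
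\begin{algorithmic}[1]
\STATE \textbf{if} $\Phi<1$ \textbf{then return} $\lu$
\STATE $a\leftarrow\lu$, $b\leftarrow\uu$
\WHILE{$a\ne b$}
\STATE form the cells of $[a,b]$, and set $z\leftarrow\Balance_e(H)$
\IF{$z_j\ge1$ for every $j$ with $a_j<b_j$}
\STATE $a\leftarrow\lc(z)\vee\bigvee w(z')$, over the $z'\le z$ at which $H$ was evaluated in this round\label{line:join}
\ELSE
\STATE $J'\leftarrow\{1,\dots,n\}$
\REPEAT
\STATE $J\leftarrow J'$
\STATE $w\leftarrow\Climb\big(u^J,\uc(z),(1-\frac1{2K})\Phi\big)$\label{line:call}
\STATE $J'\leftarrow\{j\in J:w_j>\lc_j(z)\}$
\UNTIL{$J'=J$ or $J'=\emptyset$}
\IF{$J'\ne\emptyset$}
\STATE $a\leftarrow w$\label{line:raise}
\ELSE
\STATE $b\leftarrow\uc(z)$\label{line:lower}
\ENDIF
\ENDIF
\ENDWHILE
\RETURN $a$
\end{algorithmic}
\end{algorithm}

\emph{From climbing to a fixed point.}
Suppose that $F$ maps $[a,b]$ into itself, and that $\Climb(a,b,nK)$ has evaluated $F$ on a set $Y$. The largest monotone self-map of $[a,b]$ that agrees with these evaluations is
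\begin{equation}\label{eq:env}
\overline F(x):=b\wedge\bigwedge_{y\in Y,\ y\ge x}F(y).
\end{equation}
Each coordinate of $\overline F$ takes at most $|Y|+1$ values. Its least fixed point can therefore be computed quickly, by iterating $\overline F$ from $a$, with no new evaluation of $F$. Algorithm \ref{alg:solve} uses this point to halve the box.

\begin{algorithm}[t]
\caption{$\Solve_{e+1}$ for a monotone $F:[a,b]\to[a,b]$}\label{alg:solve}
\begin{algorithmic}[1]
\WHILE{$a\ne b$}
\STATE $w\leftarrow\Climb(a,b,nK)$
\STATE $p\leftarrow$ the least fixed point of $\overline F$ in \eqref{eq:env}
\STATE \textbf{if} $\|p-a\|_1\le\|b-w\|_1$ \textbf{then} $b\leftarrow p$ \textbf{else} $a\leftarrow w$
\ENDWHILE
\STATE evaluate $F(a)$ and \textbf{return} $a$
\end{algorithmic}
\end{algorithm}

\section{Consequences and limitations}
Consider a supermodular game whose strategy sets are boxes of total dimension $n$, with at most $2^L$ points per side. The greatest best response map is monotone, and its fixed points are pure Nash equilibria \cite{Top79,EPRY20}. Theorem \ref{thm:main} therefore finds a pure equilibrium from $2^{(nL)^{o(1)}}$ evaluations of that map.

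The theorem also bears on the classification of total search problems. Tarski's problem, in the form that asks for a fixed point or a violation of monotonicity, belongs to $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{EPRY20}, and this class equals CLS \cite{FGHS23}. Lemma \ref{lem:balance} solves that form with $2^{(nL)^{o(1)}}$ queries. On the other hand, CLS contains problems that require exponentially many queries \cite{HY20}. None of these can reduce to Tarski's problem by a black-box reduction with polynomial overhead in size and queries.

The result has limits. The bound is neither polynomial nor quasipolynomial, and we do not know whether either is attainable. It does not improve on \cite{CL22,CLY26} when $n$ is fixed and $L\to\infty$. Its advantage is asymptotic, and we report no numerical experiments. For MDPs, it controls the number of Bellman updates and not the cost of one update. Finally, Theorem \ref{thm:bellman} bounds the residual, and it does not select among several solutions. If $S$ is continuous and has a unique fixed point $v^*$, then compactness gives $\hat v\to v^*$ as $\varepsilon+\eta\to0$. A rate requires a further assumption.

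\onecolumn
\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, $n,L,d$ are fixed and $K$ is as in Section \ref{sec:impl}. After a translation, the lower corner of the input box is $0$. Put $L_*:=K^d$. Since $L^{1/d}\le K\le2L^{1/d}$, we have
\begin{equation}\label{eq:params}
L\le L_*\le2^dL,\qquad 4nL_*\le2^\Lambda,\qquad \Lambda\ge3.
\end{equation}
Define $Q_e:=2^{5eK\Lambda^e}$, so that $Q_d\le Q$. We prove the following statement for $e=1,\dots,d$ by induction.

\medskip
\noindent$(\mathrm P_e)$ \emph{Given a monotone self-map of a box in $\bZ^n$ with at most $2^{K^e}$ points per side, $\Solve_e$ returns a fixed point. It makes at most $Q_e$ evaluations, one of them at the point returned.}
\medskip

We need five lemmas. The first says that a path can be restarted from any higher point.

\begin{lemma}\label{lem:lift}
Let $F$ be monotone on a box containing $u,u'$ and $x$. If $x$ is reachable from $u$ and $u'\ge u$, then $x\vee u'$ is reachable from $u'$.
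\end{lemma}
\begin{proof}
Let $x^0=u,\dots,x^T=x$ be a path. The sequence $x^t\vee u'$ runs from $u'$ to $x\vee u'$. Suppose that the step from $x^t$ increases coordinate $i$. If $x^t_i<u'_i$, the new sequence does not move. Otherwise it increases coordinate $i$ by one, and this is allowed because
\[
F_i(x^t\vee u')\ge F_i(x^t)>x^t_i=(x^t\vee u')_i.
\]
Deleting repeated points leaves a path.
\end{proof}

The next lemma extends a solver to maps that are not monotone.

\begin{lemma}\label{lem:balance}
Assume $(\mathrm P_e)$. Let $H$ be any self-map of a box $Z$ with at most $2^{K^e}$ points per side. Then $\Balance_e(H)$ evaluates $H$ at most $Q_e$ times. It returns an evaluated point $z$ such that, for each coordinate $i$, there are evaluated points $z^-$ and $z^+$, depending on $i$, with
\begin{equation}\label{eq:balanced}
z^-\le z\le z^+\qquad\text{and}\qquad H_i(z^-)\ge z_i\ge H_i(z^+).
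\end{equation}
In particular, either $H(z)=z$, or two evaluated points violate the monotonicity of $H$.
\end{lemma}
\begin{proof}
The table $G$ stays monotone on the queried points. Indeed, if it is monotone before a new query $z$, then every stored $G(z')$ with $z'\le z$ is below every stored $G(z'')$ with $z''\ge z$. Formula \eqref{eq:table} places $G(z)$ above all of the former and below all of the latter.

A monotone table with values in $Z$ extends to a monotone self-map of $Z$: send $x$ to the minimum of the upper corner of $Z$ and of all stored $G(z')$ with $z'\ge x$. So at every moment the run of the deterministic procedure $\Solve_e$ coincides with its run on some monotone map. By $(\mathrm P_e)$, it stops within $Q_e$ queries and returns a queried point $z$ with $G(z)=z$.

We claim that for every queried $y$ and every $i$ there are queried points $y^-\le y\le y^+$ with $H_i(y^-)\ge G_i(y)\ge H_i(y^+)$. We use induction on the order of the queries. If $G_i(y)\le H_i(y)$, take $y^-=y$. Otherwise \eqref{eq:table} gives an earlier query $y'\le y$ with $G_i(y)\le G_i(y')$, and we take $y^-=(y')^-$. Likewise, if $G_i(y)\ge H_i(y)$, take $y^+=y$. Otherwise there is an earlier query $y'\ge y$ with $G_i(y)=G_i(y')$, and we take $y^+=(y')^+$. The claim for $y=z$ is \eqref{eq:balanced}.

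Finally, if $H_i(z)<z_i$, the pair $z^-\le z$ violates monotonicity. If $H_i(z)>z_i$, the pair $z\le z^+$ does.
\end{proof}

In the remaining three lemmas, we fix $e<d$ and assume $(\mathrm P_e)$. The base is $R=2^{K^e}$, the sides of $[\lu,\uu]$ have level at most $K$, and $F$ is monotone on $[\lu,\uu]$. The map $F$ need not send this box into itself. By \eqref{eq:blocks}, Lemma \ref{lem:balance} applies to the coarse map $H$ in every round.

Each recursive call multiplies the budget by at most $1-\frac1{2K}$. We may therefore use induction on the least integer $t\ge0$ with $(1-\frac1{2K})^t\Phi<1$. We call this induction on the budget.

\begin{lemma}\label{lem:sound}
$\Climb(\lu,\uu,\Phi)$ terminates and has property {\rm(S)}. It performs at most $nL_*$ rounds. Each round makes at most $Q_e$ calls \eqref{eq:cheap} and at most $n$ calls in line \ref{line:call}.
\end{lemma}
\begin{proof}
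We use induction on the budget. If $\Phi<1$, the output $\lu$ satisfies \eqref{eq:sub} vacuously. Let $\Phi\ge1$. The bound on the calls \eqref{eq:cheap} is Lemma \ref{lem:balance}. The inner loop runs at most $n$ times, because the nonempty set $J$ shrinks from each pass to the next.

We show that every round preserves the following invariant: $\lu\le a\le b\le\uu$, and $a$ is a subsolution in $[\lu,\uu]$. All cells lie in $[a,b]$, and $u^J\ge a$. So every proposed new corner lies in $[a,b]$, and the inequalities are preserved.

Let $a'\in[a,b]$ be a new lower corner. If $a'_j=a_j>\lu_j$, then $F_j(a')\ge F_j(a)\ge a'_j$. It is therefore enough to prove that
\begin{equation}\label{eq:enough}
F_j(a')\ge a'_j\qquad\text{whenever }a'_j>a_j.
\end{equation}

\emph{Line \ref{line:join}.} Suppose $a'_j>a_j$. Then $a_j<b_j$, so $z_j\ge1$. If $a'_j=\lc_j(z)$, take the evaluated point $z^-\le z$ with $H_j(z^-)\ge z_j$ from Lemma \ref{lem:balance}. We have $a'\ge w(z^-)$, so \eqref{eq:H} gives
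\[
F_j(a')\ge F_j(w(z^-))\ge\lc_j(z)=a'_j.
\]
Otherwise $a'_j=w_j(z')>\lc_j(z)\ge\lc_j(z')$ for some evaluated $z'\le z$. By induction, $w(z')$ is a subsolution in the cell of $z'$. Hence $F_j(a')\ge F_j(w(z'))\ge w_j(z')=a'_j$.

\emph{Line \ref{line:raise}.} Here $a'=w$ and $J'=J$. Suppose $w_j>a_j$. If $j\in J$, then $w_j>\lc_j(z)=u^J_j$ because $J'=J$. If $j\notin J$, then $w_j>a_j=u^J_j$. By induction, $w$ is a subsolution in $[u^J,\uc(z)]$, so $F_j(w)\ge w_j$ in both cases. This completes the proof of \eqref{eq:enough} and of the invariant.

It remains to count the rounds. In line \ref{line:join}, every $j$ with $a_j<b_j$ receives a new lower endpoint above $m_j$. In line \ref{line:raise}, this happens for every $j$ in the nonempty set $J$. Line \ref{line:lower} is reached only if some $j$ has $a_j<b_j$ and $z_j=0$, and its new upper endpoint is then $m_j$. In every case, some side with $\omega\ge2$ points is replaced by a side with at most $\lceil\omega/2\rceil$ points, and no side grows. Thus the nonnegative integer $\sum_j\lceil\log(b_j-a_j+1)\rceil$ decreases in every round. Initially it is at most $nK^{e+1}\le nL_*$.
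\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:dominate}
$\Climb(\lu,\uu,\Phi)$ has property {\rm(D)}.
\end{lemma}
\begin{proof}
We use induction on the budget. Fix $x\in[\lu,\uu]$, reachable from $\lu$, with $\wt(x;\lu,\uu)\le\Phi$. Each coordinate with $x_j>\lu_j$ contributes at least $1$ to the weight. So if $\Phi<1$, then $x=\lu$, which is the output.

Let $\Phi\ge1$. We show that $x\le b$ holds throughout. This suffices, since $a=b$ at the end. Only line \ref{line:lower} changes $b$. Consider a round that starts with $x\le b$ and executes the inner loop, and write $\lc=\lc(z)$ and $\uc=\uc(z)$. Suppose that $x\not\le\uc$. We must show that line \ref{line:lower} is not executed.

\emph{Step 1: the point where the path passes the cell.}
By Lemma \ref{lem:lift}, there is a path from $a$ to $x\vee a$. It lies in $[a,b]$. Its first point is below $\uc$, and its last point is not. Let $y$ be its last point with $y\le\uc$, and let $i$ be the coordinate increased by the next step. Then $y$ is reachable from $a$, and
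\begin{equation}\label{eq:exit}
y_i=\uc_i<b_i,\qquad F_i(y)>\uc_i.
\end{equation}
If $y_j>a_j$, then $x_j>\lu_j$, because $y\le x\vee a$. Also $[a,b]\subseteq[\lu,\uu]$. Therefore
\begin{equation}\label{eq:wty}
\wt(y;a,b)\le\wt(x;\lu,\uu)\le\Phi.
\end{equation}

\emph{Step 2: many coordinates of $y$ are inside the cell.}
Let $E:=\{j:y_j>\lc_j\}$. We claim that
\begin{equation}\label{eq:E}
|E|>\frac{\Phi}{2K}.
\end{equation}
Lemma \ref{lem:balance} provides an evaluated point $z^+\ge z$ with $H_i(z^+)\le z_i$. Since $\uc_i<b_i$, the block $I_{i,z_i+1}$ exists, and its least element is $\uc_i+1$. By \eqref{eq:H} and \eqref{eq:exit},
\[
F_i(w(z^+))\le\uc_i<F_i(y).
\]
Monotonicity now shows that $w(z^+)\not\ge y$.

The point $y^+:=y\vee\lc(z^+)$ belongs to the cell of $z^+$, because $y\le\uc\le\uc(z^+)$. By Lemma \ref{lem:lift}, it is reachable from $\lc(z^+)$. Yet the call \eqref{eq:cheap} at $z^+$ returned a point that is not above $y^+$. By induction, the weight of $y^+$ in that cell exceeds $\Phi/2$. Each coordinate contributes at most $K$ to this weight. Hence more than $\Phi/(2K)$ coordinates satisfy $y_j>\lc_j(z^+)\ge\lc_j$. This proves \eqref{eq:E}.

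\emph{Step 3: the inner loop never discards a member of $E$.}
The first set $J$ contains all coordinates. Suppose that $E\subseteq J$ in some pass. The point $y^J:=y\vee u^J$ lies in $[u^J,\uc]$, and it is reachable from $u^J$ by Lemma \ref{lem:lift}. We compare its weight in $[u^J,\uc]$ with $\wt(y;a,b)$, one coordinate at a time.

If $y^J_j>u^J_j$, then $y_j>u^J_j\ge a_j$. So every coordinate counted in the first weight is counted in the second. Its contribution does not increase, since $[u^J_j,\uc_j]\subseteq[a_j,b_j]$. Every $j\in E$ is counted in both weights. For such $j$, the side $[u^J_j,\uc_j]$ is the block $I_{j,z_j}$, so its contribution drops by at least one by \eqref{eq:blocks}. With \eqref{eq:wty} and \eqref{eq:E}, this gives
\[
\wt(y^J;u^J,\uc)\le\wt(y;a,b)-|E|\le\Big(1-\frac1{2K}\Big)\Phi.
\]
By induction, the call in line \ref{line:call} returns $w\ge y^J\ge y$. Thus $w_j>\lc_j$ for all $j\in E$, which means that $E\subseteq J'$.

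Consequently $E\subseteq J'$ in every pass. Since $E$ is nonempty by \eqref{eq:E}, the inner loop ends with $J'\ne\emptyset$, and line \ref{line:lower} is not executed.
\end{proof}

We now count the recursive calls. Only calls of $\Climb$ that act on the map $F$ are counted here. The solver $\Solve_e$ inside $\Balance_e$ is treated as a black box.

\begin{lemma}\label{lem:count}
Let $\alpha:=\log Q_e+\Lambda+4K\Lambda$. For $\Phi\ge1/2$, the recursion tree of $\Climb(\lu,\uu,\Phi)$ contains at most $(2\Phi)^\alpha$ calls, including the root. The same bound holds for the number of evaluations of $F$.
\end{lemma}
\begin{proof}
We use induction on the budget. For $1/2\le\Phi<1$ there is a single call. For $\Phi\ge1$, every child has budget at least $1/2$. By Lemma \ref{lem:sound}, the number of calls is at most
\[
1+(2\Phi)^\alpha\bigg[nL_*Q_e\,2^{-\alpha}+n^2L_*\Big(1-\frac1{2K}\Big)^{\alpha}\bigg].
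\]
By \eqref{eq:params}, the first term in the bracket is at most $nL_*2^{-\Lambda}\le1/4$. Since $(1-\frac1{2K})^{2K}\le1/2$ and $\alpha\ge4K\Lambda$, the second term is at most $n^2L_*2^{-2\Lambda}\le1/4$. Also $1\le(2\Phi)^\alpha/2$. The total is therefore at most $(2\Phi)^\alpha$. The map $F$ is evaluated once after each call \eqref{eq:cheap} and at no other time.
\end{proof}

The theorem follows by combining these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The base case.}
The iterates of $\Solve_1$ are nondecreasing. Until a fixed point is found, the sum of their coordinates grows by at least one per step. There are at most $n(2^K-1)+1\le Q_1$ evaluations, so $(\mathrm P_1)$ holds.

\emph{Correctness of $\Solve_{e+1}$.}
Assume $(\mathrm P_e)$ with $e<d$. Suppose that $F$ maps $[a,b]$ into itself at the start of a pass of Algorithm \ref{alg:solve}. By Lemma \ref{lem:sound}, $F_j(w)\ge w_j$ if $w_j>a_j$. The same inequality holds if $w_j=a_j$, because $F(w)\ge a$. Thus $F(w)\ge w$, and by monotonicity $F$ maps $[w,b]$ into itself.

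The map $\overline F$ in \eqref{eq:env} is a monotone self-map of $[a,b]$. Monotonicity of $F$ gives $\overline F\ge F$, with equality on $Y$. Hence $F(p)\le\overline F(p)=p$, and $F$ maps $[a,p]$ into itself.

We claim that $p\le w$. Start at $a$ and follow any path of $\overline F$ until no step is possible, say at $x$. Every point $y$ of this path satisfies $y\le\overline F(y)$ and $y\le p$. Indeed, both inequalities hold at $a$. A step from $y$ to $y'$ in coordinate $i$ preserves them, because $\overline F(y')\ge\overline F(y)$ and
\[
y_i+1\le\overline F_i(y)\le\overline F_i(p)=p_i.
\]
At the end of the path we also have $\overline F(x)\le x$. So $x$ is a fixed point of $\overline F$ below $p$, and hence $x=p$. Thus $p$ is reachable from $a$ for the map $\overline F$, and its weight is at most $nK$.

The procedure $\Climb$ is deterministic, and $F$ and $\overline F$ agree at every point that it evaluated. Its run on $\overline F$ would therefore return the same point $w$. Lemma \ref{lem:dominate}, applied to $\overline F$, gives $p\le w$.

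It follows that
\[
\|p-a\|_1+\|b-w\|_1\le\|b-a\|_1.
\]
Each pass therefore keeps a box that $F$ maps into itself, and at least halves the integer $\|b-a\|_1$. This integer is initially less than $n2^{L_*}$. After at most $L_*+n\le2nL_*$ passes the box is a single point, which is a fixed point of $F$.

\emph{Number of evaluations.}
We have $2nK\le2^\Lambda$ by \eqref{eq:params}. By Lemma \ref{lem:count}, $\Solve_{e+1}$ makes at most $2nL_*2^{\Lambda\alpha}+1\le2^{\Lambda+\Lambda\alpha}$ evaluations, and at most this many calls of $\Climb$. Since $K\ge2$,
\[
\Lambda+\Lambda\alpha=5eK\Lambda^{e+1}+\Lambda+\Lambda^2+4K\Lambda^2
\le5eK\Lambda^{e+1}+5K\Lambda^2\le\log Q_{e+1}.
\]
This proves $(\mathrm P_{e+1})$. As $K^d\ge L$ and $Q_d\le Q$, the statement $(\mathrm P_d)$ gives the claimed number of evaluations.

\emph{Running time.}
Let $\tau_e$ be the largest number of arithmetic operations and comparisons that $\Solve_e$ performs, apart from evaluations of its own map. Clearly $\tau_1=O(Q_1^3)$.

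Within $\Solve_{e+1}$ there are at most $nL_*Q_{e+1}$ rounds of $\Climb$. Apart from its recursive calls, a round costs $\tau_e+O(n^2Q_e^2)$ operations, including the maintenance of the table \eqref{eq:table}. In addition, $\Solve_{e+1}$ computes at most $2nL_*$ least fixed points of maps \eqref{eq:env}. Each takes $O(nQ_{e+1})$ iterations, because the iterates are nondecreasing and each coordinate of $\overline F$ takes at most $Q_{e+1}+1$ values. One iteration costs $O(nQ_{e+1})$ operations.

Now $Q_{e+1}\ge Q_e^3$ and $Q_{e+1}\ge(4nL_*)^3$. Hence
\[
\tau_{e+1}\le nL_*Q_{e+1}\tau_e+O(Q_{e+1}^3),
\qquad\text{so that}\qquad
\frac{\tau_{e+1}}{Q_{e+1}^3}\le\frac12\cdot\frac{\tau_e}{Q_e^3}+O(1),
\]
with absolute constants. Thus $\tau_d=O(Q^3)$. All coordinates have $O(L_*)$ bits. Every budget is $nK$ times a product of $O(K\Lambda)$ factors equal to $\frac12$ or $1-\frac1{2K}$. All numbers therefore have length polynomial in $Q$, and the bit complexity is $Q^{O(1)}$.

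\emph{Choice of $d$.}
For large $D=nL$, take $d=\lceil\sqrt{\log D/\log\log D}\,\rceil$. Then $\Lambda=O(\log D)$, and
\[
\log\log Q\le\log(10d)+\frac{\log D}{d}+d\log\Lambda=O\big(\sqrt{\log D\,\log\log D}\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bellman}}\label{app:bellman}

\begin{proof}
By Assumption \ref{assump} (i), $S$ is a monotone self-map of $[0,v_{\max}]^n$. Put $N:=\lceil v_{\max}/\varepsilon\rceil$ and $\delta:=v_{\max}/N\le\varepsilon$. The box $Z:=\{0,\dots,N\}^n$ has at most $2^L$ points per side.

For $z\in Z$, let $\widetilde S(\delta z)$ be the result of a Bellman update at $\delta z$, with each coordinate truncated to $[0,v_{\max}]$. Truncation does not increase the error. Define $H:Z\to Z$ by
\[
H_i(z):=\big\lfloor\widetilde S(\delta z)(i)/\delta\big\rfloor.
\]
Let $z$ be the output of $\Balance_d(H)$, and put $\hat v:=\delta z$. The procedure evaluates $H$ at most once at each point, so the updates need not be reproducible. By $(\mathrm P_d)$ and Lemma \ref{lem:balance}, it uses at most $Q$ updates. The bound on the remaining operations follows from Theorem \ref{thm:main} and the cost of maintaining the table \eqref{eq:table}.

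Fix a state $i$, and take $z^-\le z\le z^+$ as in \eqref{eq:balanced}. Monotonicity of $S$ gives
\begin{align*}
S\hat v(i)&\ge S(\delta z^-)(i)\ge\delta H_i(z^-)-\eta\ge\hat v(i)-\eta,\\
S\hat v(i)&\le S(\delta z^+)(i)\le\delta\big(H_i(z^+)+1\big)+\eta\le\hat v(i)+\varepsilon+\eta.
\end{align*}
Since $i$ was arbitrary, $\|S\hat v-\hat v\|_\infty\le\varepsilon+\eta$.
\end{proof}

\end{document}
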